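\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Dimension-Free Rates\\ for Latent Class Regression and Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaczmarz and subgradient methods have guarantees that hold for every ordering of the data and in every dimension. We determine what remains of these guarantees when the data come from $k$ latent classes and each observation is charged to the best of $k$ iterates. For convex Lipschitz losses and every $k\ge2$, the optimal dimension-free regret over $T\ge k\log k$ observations is $\Theta((k\log k)^{1/3}T^{2/3})$. This answers a question of Bubeck, Rabani and Sellke, and shows that the single-class rate $\sqrt T$ is lost as soon as there are two classes. The upper bound is attained by a branching version of the multi-randomized Kaczmarz method. The lower bound holds even for independent samples from a consistent system of polyhedral constraints. In dimension $d\gtrsim\log k$ the optimal regret is $\min\{d^{1/4}\sqrt{kT},\,k^{1/3}T^{2/3}\}$ up to logarithmic factors. When each observation is a single linear equation, possibly noisy, we show that latent classes cost only logarithmic factors.
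\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kac,SV} solves a linear system by projecting onto one equation at a time, and the same idea applies to inequalities \cite{LL} and other convex constraints. Its analysis rests on one fact: the squared lengths of the steps add up to at most the initial squared error. Neither the dimension nor the order of the rows appears in this bound. George, Yaniv and Needell \cite{GYN} consider data pooled from several unlabeled subgroups, each with its own solution. Their multi-randomized Kaczmarz (MRK) method keeps one iterate per subgroup. It usually moves the iterate nearest to the sampled equation, and occasionally swaps to a random one. They prove local linear convergence and almost sure convergence for consistent systems, and leave inconsistent and noisy systems for future work. Their global argument waits for a long streak of correct swaps, and so gives a very slow rate. We ask for the best global guarantee that any method can have without the labels.

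Formally, let $B$ be the closed unit ball of $\R^d$, whose center plays the role of the starting point. Observation $t\in\{1,\dots,T\}$ is a convex $1$-Lipschitz function $f_t$ on $\R^d$. Examples are the residual $|\ip{a_t}{x}-b_t|$ of a normalized equation, the distance to the solution set of a block of equations and inequalities, and the logistic or hinge loss of a batch of normalized measurements from one individual. The loss of $x=(x^{(1)},\dots,x^{(k)})\in B^k$ is
\[
F_t(x)=\min_{1\le j\le k}f_t(x^{(j)}).
\]
A \emph{method} chooses $x_t\in B^k$, possibly at random, from $f_1,\dots,f_{t-1}$. The horizon $T$ is known, and the sequence of observations is arbitrary but fixed in advance.

\begin{definition}[Latent class regret]
The regret of a method is
\[
\E\sum_{t=1}^TF_t(x_t)-\min_{x_*\in B^k}\sum_{t=1}^TF_t(x_*).
\]
We write $R_d(k,T)$ for the infimum over methods of the supremum of the regret over $f_1,\dots,f_T$.
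\end{definition}

We assume neither consistency nor uniqueness. If the class of each observation were revealed along with it, then $k$ separate subgradient methods would have regret $O(\sqrt{kT})$ in every dimension \cite{Zin}.

Much of the theory of latent class regression assumes Gaussian rows and random labels \cite{YCS,LiL,Poly}. Pal, Mazumdar, Sen and Ghosh \cite{PMSG} study the minimum loss for independent samples without a generative model. The quantity $R_d(k,T)$ was introduced by Bubeck, Rabani and Sellke \cite{BRS} as top-$k$ regret. They note that discretization gives $O(\sqrt{kdT\log T})$, prove the bound $O(\sqrt{kT})$ for linear losses, and ask whether sublinear regret independent of $d$ is possible for general convex losses. When each loss depends on $x$ through a single linear form, dimension-free bounds can be obtained from sequential covering numbers \cite{RST}. This route is closed in general, because uniform convergence for convex Lipschitz losses fails in high dimension \cite{SSSS,Fel}.

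We answer the question by following all swap sequences of an MRK-type iteration on a thin random subsample of the data. One of these runs is rarely much worse than $x_*$, though it may be much better. This one-sided approximation is enough to combine the runs across step sizes, and a matching lower bound shows that nothing is lost.

\section{Branching Multi-Randomized Kaczmarz Method}

Throughout, logarithms are natural, $c$ and $C$ denote positive universal constants, and
\[
\kappa=k\log(k+1).
\]
Fix a step size $\sigma>0$, a set of times $S\subseteq\{1,\dots,T\}$ and a word $w\in\{0,1,\dots,k\}^S$. The \emph{run} with these parameters starts with all $k$ iterates at the origin. After an observation $t\in S$ with $w_t=j\ne0$, it replaces $x^{(j)}$ by the projection of $x^{(j)}-\sigma\nabla f_t(x^{(j)})$ onto $B$. Here $\nabla f_t$ is a fixed choice of subgradient. After any other observation it does nothing. For a single equation, this is a step of prescribed length in the Kaczmarz direction of a prescribed iterate, as in the swap step of MRK.

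We write $e(t)\in B^k$ for the position of a run $e$ just before observation $t$, and abbreviate $F_t(e(t))$ to $F_t(e)$. For a distribution $\mu$ on $B^k$, the mean of $F_t$ is $F_t(\mu)$. Level $\ell$ of the method uses the step size, sampling probability and learning rate
\[
\sigma_\ell=4^{-\ell},\qquad q_\ell=\frac{k\,16^\ell}{T},\qquad \eta_\ell=8^\ell\sqrt{\kappa/T}.
\]
We only use depths $m$ with $\eta_m\le1/4$, which also ensures $q_m\le1$. Each run at one level keeps weights on the runs of the next level and updates them using its own loss as a baseline.

\begin{algorithm}
\caption{Branching Multi-Randomized Kaczmarz}\label{alg:bmrk}
\begin{algorithmic}
\State \textbf{Input:} Number of classes $k$, horizon $T$, depth $m$.
\State $\calE_0=\{e_0\}$, where $e_0$ is the run that stays at the origin
\For{$\ell$ from $1$ to $m$}
\State Form $S_\ell$ by keeping each time independently with probability $q_\ell$
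\State $\calE_\ell=\calE_{\ell-1}\cup\{\text{runs with step $\sigma_\ell$, times $S_\ell$ and any word}\}$
\State $W_\ell(e,e')=1$ for all $e\in\calE_{\ell-1}$, $e'\in\calE_\ell$
\EndFor
\For{$t$ from $1$ to $T$}
\State $\mu_{m,e}=$ the point mass at $e(t)$, for all $e\in\calE_m$
\For{$\ell$ from $m$ down to $1$}
\State $\mu_{\ell-1,e}=\sum_{e'}W_\ell(e,e')\,\mu_{\ell,e'}\big/\sum_{e'}W_\ell(e,e')$, for all $e\in\calE_{\ell-1}$
\EndFor
\State Draw $x_t\sim\mu_{0,e_0}$, then observe $f_t$
\State Multiply every $W_\ell(e,e')$ by $1+\eta_\ell\big(F_t(e)-F_t(\mu_{\ell,e'})\big)$
\State Advance all runs
\EndFor
\end{algorithmic}
\end{algorithm}

There are three results. Theorem~\ref{thm:upper} bounds the regret of this method, Theorem~\ref{thm:lower} shows that the bound is optimal, and Theorem~\ref{thm:rows} gives a stronger guarantee for single equations. All proofs are in the next section.

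\begin{theorem}[Dimension-free regret]\label{thm:upper}
For all $k,d,T\ge1$,
\[
R_d(k,T)\le C\min\Big\{T,\ \ \kappa^{1/3}T^{2/3},\ \ \sqrt{kT}\,\big(d\log(k+1)\log(3T)\big)^{1/4}\Big\}.
\]
\end{theorem}

Algorithm~\ref{alg:bmrk} attains the second bound. It attains the third when the new runs of its last level are replaced by a net of $B^k$.

Now suppose that the $f_t$ are independent with a common law, and define the risk $\calL(x)=\E F_1(x)$. Returning $x_t$ at a uniformly random time gives an estimator whose expected excess risk is at most the worst-case regret divided by $T$. Lower bounds for estimators are therefore also lower bounds for $R_d(k,T)/T$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $k\ge2$ and $T\ge1$. Let $\hat x\in B^k$ be any randomized estimator based on $T$ independent observations $f_t=\dist(\cdot,P_t)$, where $P_t$ is a random nonempty polyhedron.
\begin{enumerate}
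\item[(i)] If $d\ge C\log k$, there is a law for $P_t$ under which
\[
\E\calL(\hat x)-\min_{B^k}\calL\ \ge\ c\min\Big\{1,\ (k/T)^{1/3},\ d^{1/4}\sqrt{k/T}\Big\}.
\]
\item[(ii)] If $d\ge C(k+k^{1/3}T^{2/3})$, there is a law for $P_t$ under which $\min_{B^k}\calL=0$ and
\[
\E\calL(\hat x)\ \ge\ c\min\big\{1,\ (\kappa/T)^{1/3}\big\}.
\]
\end{enumerate}
\end{theorem}

Together the two theorems give, for all $k\ge2$ and $T\ge1$,
\[
\sup_dR_d(k,T)=\Theta\Big(\min\big\{T,\ (k\log k)^{1/3}T^{2/3}\big\}\Big).
\]
They also determine $R_d(k,T)$ up to logarithmic factors for all $d\ge C\log k$. In statistical terms, a small excess risk $\eps$ in unrestricted dimension takes $\Theta(k\log k/\eps^3)$ samples, whereas $O(k/\eps^2)$ suffice with labels.

The polyhedra in Theorem~\ref{thm:lower} are defined by many inequalities. The situation is different when observations are single equations, as in \cite{GYN}. For $z=(a,b)$ with $\norm a\le1$ and $|b|\le1$, let
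\[
\rho(x,z)=\min_{1\le j\le k}|\ip a{x^{(j)}}-b|.
\]

\begin{theorem}[Single equations]\label{thm:rows}
For all $k,d,T\ge1$ and $\eps\in(0,1]$ there is a randomized method such that, for every sequence of equations $z_1,\dots,z_T$ and every $x_*\in B^k$,
\[
\E\sum_{t=1}^T\rho(x_t,z_t)^2\le(1+\eps)\sum_{t=1}^T\rho(x_*,z_t)^2+\frac{Ck\log^3(2kT)}{\eps}.
\]
\end{theorem}

For a consistent system with known classes, the Kaczmarz method makes the left side at most $k$. Theorem~\ref{thm:rows} recovers this up to logarithms without the labels. For an inconsistent system, optimizing $\eps$ gives regret $O(\sqrt{kT\log^3(2kT)})$ for the squared residual. No such result holds for polyhedra. By Theorem~\ref{thm:lower}(ii) and Cauchy--Schwarz, the sum of squared distances can be forced to grow at least like $T^{1/3}$ on consistent data with two classes.

These theorems count observations and do not bound running time. Algorithm~\ref{alg:bmrk} keeps exponentially many runs, although their number does not depend on $d$, and the method of Theorem~\ref{thm:rows} comes from solving a finite game. Some inefficiency is unavoidable: already for $k=2$, regret $cT/d$ in polynomial time is NP-hard to achieve \cite[Theorem 4.2]{BRS}.

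\section{Proofs}

\subsection{Dimension-free regret}

We use two lemmas. The first turns guessed labels into experts, a device of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. As in the almost sure convergence proof of \cite{GYN}, the point is that a correct swap always makes progress.

\begin{lemma}\label{lem:run}
Fix $f_1,\dots,f_T$, a tuple $x_*\in B^k$ and $\sigma>0$. Let $S$ contain each time independently with probability $q>0$. One can choose a word, depending on $S$, whose run $y$ satisfies
\[
\E\sum_{t=1}^T\big(F_t(y)-F_t(x_*)\big)_+\le\sigma T+\frac{k}{\sigma q}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Let $j_t$ attain the minimum in $F_t(x_*)$, and set
\[
\gamma_t=f_t\big(y(t)^{(j_t)}\big)-f_t\big(x_*^{(j_t)}\big)\ \ge\ F_t(y)-F_t(x_*).
\]
Build the word in order of time. For $t\in S$ take $w_t=j_t$ if $\gamma_t>\sigma$, and $w_t=0$ otherwise.

The quantity $\sum_j\|y(t)^{(j)}-x_*^{(j)}\|^2$ is initially at most $k$. By convexity, and because subgradients have norm at most $1$, an update at time $t$ decreases it by at least $2\sigma\gamma_t-\sigma^2\ge\sigma\gamma_t$. Hence
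\[
\sum_{t\in S}\gamma_t\one\{\gamma_t>\sigma\}\le k/\sigma.
\]
Since $\gamma_t$ depends only on $S\cap\{1,\dots,t-1\}$, the left side has expectation $q\,\E\sum_{t\le T}\gamma_t\one\{\gamma_t>\sigma\}$. The times with $\gamma_t\le\sigma$ contribute at most $\sigma T$ to the sum in the lemma.
\end{proof}

The weight update in Algorithm~\ref{alg:bmrk} is the Prod rule of \cite{CMS}, arranged in a hierarchy as in algorithmic chaining \cite{CGGG}. We need a bound that involves only one chain of runs, since we have no control over the others. It comes from cancelling second-order terms between consecutive levels, an idea used in \cite{CLW}.

\begin{lemma}\label{lem:chain}
Suppose $\eta_m\le1/4$, and fix $S_1,\dots,S_m$. For every choice of $e_\ell\in\calE_\ell$, $1\le\ell\le m$,
\[
\sum_t\big(F_t(\mu_{0,e_0})-F_t(e_m)\big)\le\sum_{\ell=1}^m\Big[\frac{\log|\calE_\ell|}{\eta_\ell}+2\eta_\ell\sum_t\big(F_t(e_\ell)-F_t(e_{\ell-1})\big)^2\Big],
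\]
where $\mu_{0,e_0}$ in the $t$-th term is the distribution used in round $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $\alpha_\ell=F_t(\mu_{\ell,e_\ell})$ and $\beta_\ell=F_t(e_\ell)$, suppressing $t$. Any two values of $F_t$ on $B^k$ differ by at most $2$, so every update factor lies in $[1/2,3/2]$.

In round $t$ the total weight $\sum_{e'}W_\ell(e_{\ell-1},e')$ is multiplied by $1+\eta_\ell(\beta_{\ell-1}-\alpha_{\ell-1})$. It starts at $|\calE_\ell|$ and is always at least $W_\ell(e_{\ell-1},e_\ell)$. Therefore
\[
\log|\calE_\ell|+\sum_t\log\big(1+\eta_\ell(\beta_{\ell-1}-\alpha_{\ell-1})\big)\ge\sum_t\log\big(1+\eta_\ell(\beta_{\ell-1}-\alpha_\ell)\big).
\]
For $|r|\le1/2$ we have $r-r^2\le\log(1+r)\le r-r^2/4$. This gives
\[
\sum_t(\alpha_{\ell-1}-\alpha_\ell)\le\frac{\log|\calE_\ell|}{\eta_\ell}+\eta_\ell\sum_t(\alpha_\ell-\beta_{\ell-1})^2-\frac{\eta_\ell}4\sum_t(\alpha_{\ell-1}-\beta_{\ell-1})^2.
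\]
Use $(\alpha_\ell-\beta_{\ell-1})^2\le2(\alpha_\ell-\beta_\ell)^2+2(\beta_\ell-\beta_{\ell-1})^2$ and sum over $\ell$. For $\ell<m$, the term $2\eta_\ell(\alpha_\ell-\beta_\ell)^2$ cancels against the negative term of level $\ell+1$, because $\eta_{\ell+1}=8\eta_\ell$. For $\ell=m$ it vanishes, because $\alpha_m=\beta_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Staying at the origin has regret at most $T$. If $T<16\kappa$, then $T$ is at most a constant times each of the other two terms. So assume $T\ge16\kappa$, and let $m\ge0$ be any depth with $\eta_m\le1/4$.

Fix an optimal $x_*$. Put $y_0=e_0$, and for $1\le\ell\le m$ let $y_\ell\in\calE_\ell$ be the run given by Lemma~\ref{lem:run}. Define
\[
U_\ell=\sum_t\big(F_t(y_\ell)-F_t(x_*)\big)_+,\qquad D_\ell=\sum_t\big(F_t(x_*)-F_t(y_\ell)\big)_+.
\]
We have $U_0\le T$, and $k/(\sigma_\ell q_\ell)=\sigma_\ell T$. Also $|\calE_\ell|\le2|\calE_{\ell-1}|(k+1)^{|S_\ell|}$ and $\E|S_\ell|=k16^\ell$. Thus
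\begin{equation}\label{eq:levels}
\E U_\ell\le2\cdot4^{-\ell}T,\qquad\E\log|\calE_\ell|\le2\kappa16^\ell.
\end{equation}

We have no bound on $D_\ell$. However, a run with $D_\ell>U_\ell$ is already better than $x_*$, so the chain can stop there. Let $\tau$ be the first $\ell$ with $D_\ell>U_\ell$, or $m$ if there is none. Apply Lemma~\ref{lem:chain} with $e_\ell=y_{\min\{\ell,\tau\}}$. The increments vanish for $\ell>\tau$, and for $1\le\ell\le\tau$,
\[
\sum_t\big(F_t(e_\ell)-F_t(e_{\ell-1})\big)^2\le2\sum_t\big|F_t(e_\ell)-F_t(e_{\ell-1})\big|\le2(U_\ell+D_\ell+U_{\ell-1}+D_{\ell-1}).
\]
Since $D_\ell\le U_\ell$ for $\ell<\tau$, the regret conditional on $S_1,\dots,S_m$ is at most
\[
\sum_{\ell=1}^m\Big[\frac{\log|\calE_\ell|}{\eta_\ell}+8\eta_\ell(U_\ell+U_{\ell-1})\Big]+4\eta_m(D_\tau-U_\tau)_++(U_\tau-D_\tau).
\]
As $4\eta_m\le1$, the last two terms add up to at most $(U_\tau-D_\tau)_+$. This is zero if $\tau<m$, and at most $U_m$ otherwise. By \eqref{eq:levels}, the bracket has expectation at most $82\cdot2^\ell\sqrt{\kappa T}$. The regret is therefore at most
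\begin{equation}\label{eq:depth}
164\cdot2^m\sqrt{\kappa T}+\E U_m.
\end{equation}

Let $m_1$ be the largest depth with $\eta_{m_1}\le1/4$. Then $\sqrt{T/\kappa}<32\cdot8^{m_1}$, so $\E U_{m_1}\le64\cdot2^{m_1}\sqrt{\kappa T}$. At this depth the regret is at most
\begin{equation}\label{eq:free}
228\cdot2^{m_1}\sqrt{\kappa T}\le228\,\kappa^{1/3}T^{2/3}.
\end{equation}

For the last bound put $H=kd\log(3T)$, and note that $H\ge\kappa$ because $T\ge k$. Let $m_2$ be the least positive integer with $\kappa16^{m_2}\ge H$, so that $2^{m_2}\le2(H/\kappa)^{1/4}$. It suffices to achieve regret $C2^{m_2}\sqrt{\kappa T}$. If $m_2>m_1$, this follows from \eqref{eq:free}.

Otherwise use depth $m_2$, and replace the new runs of the last level by the constant sequences whose $k$ entries lie in a $1/T$-net of $B$. The net can be chosen so that there are at most $e^H$ such sequences. Taking $y_{m_2}$ to be the one nearest to $x_*$ gives $U_{m_2}\le1$. Then \eqref{eq:levels} still holds, Lemma~\ref{lem:chain} is unaffected, and \eqref{eq:depth} finishes the proof.
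\end{proof}

\subsection{Optimality}

The proof of Theorem~\ref{thm:lower} has three steps.
\begin{enumerate}
\item Equations shared by several classes reward iterates of large norm. Because of the minimum over classes, they act like a weak \emph{concave} loss.
\item This reward pushes each iterate to one of exponentially many vertices of a polytope. The estimator cannot hedge by averaging, as it would with one class.
\item Rare observations cut off a random half of the vertices and tend to spare a planted one. Finding the planted vertex takes many of them.
\end{enumerate}
Cutting off random subsets of a code is due to Feldman \cite{Fel}, who used it against empirical risk minimization with one class. The first two steps make it effective against every estimator.

We work in the ball of radius $2$. Rescaling to $B$ halves all losses.

\paragraph{Codes.}
Let $g\ge2$ and $s\ge32$ be integers and put $\sigma=s^{-1/2}$. Let $V\subseteq\Z_g^s$ be a maximal set of words any two of which agree in at most $3s/4$ positions. At most $2^sg^{s/4}$ words agree with a given word in more than $3s/4$ positions. For $g=2$, Hoeffding's inequality improves this to $2^se^{-s/8}$. By maximality,
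\begin{equation}\label{eq:code}
\log|V|\ge s/8\quad\text{if }g=2,\qquad\log|V|\ge\tfrac s2\log g\quad\text{if }g\ge16.
\end{equation}
For a word $v$, let $\varphi(v)\in\R^{sg}$ have the entry $\sigma$ in the coordinates $(r,v_r)$, $1\le r\le s$, and zero elsewhere. These are unit vectors, and $\ip{\varphi(v)}{\varphi(v')}$ is the fraction of positions where $v$ and $v'$ agree. The same counting, applied to normalized sign vectors, gives unit vectors $c_1,\dots,c_k$ at mutual distance at least $1$ in dimension $d'=\lceil8\log k\rceil$.

\paragraph{Classes.}
Assume $g\le k$. Form $G=\lfloor k/g\rfloor$ disjoint groups of $g$ classes, numbered $1,\dots,G$. Call their $k'=gG$ members \emph{active} and the other classes \emph{idle}. Write $\Gamma(j)$ for the group of an active class $j$.

Each active class has a shift $h_j\in\Z_g^s$ and a planted word $\theta_j\in V$. We require:
\begin{equation}\label{eq:latin}
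\text{in each group and at each position $r$, the symbols $(\theta_j+h_j)_r$ exhaust $\Z_g$.}
\end{equation}
Points of the space are triples $(\xi,u,u')\in\R^{sg}\times\R^{d'}\times\R^{d'}$. For active $j$ and $v\in V$ let
\[
\zeta_{j,v}=\big(\varphi(v+h_j),\,c_j,\,c_{\Gamma(j)}\big),
\]
and let $Q_j$ be the convex hull of these points and $(0,c_j,c_{\Gamma(j)})$. For idle $j$ let $Q_j=\{(0,c_j,0)\}$. The sets $Q_j$ are at mutual distance at least $1$. For active $j$ and $A\subseteq V$ let
\[
Q_{j,A}=\big\{(\xi,u,u')\in Q_j:\ \ip{\varphi(v+h_j)}\xi\le3/4\text{ for all }v\in A\big\}.
\]
If $v\notin A$, then $\zeta_{j,v}\in Q_{j,A}$. If $v\in A$, a nearest point of $Q_{j,A}$ is obtained by multiplying the first block of $\zeta_{j,v}$ by $3/4$. Thus
\begin{equation}\label{eq:cut}
\dist(\zeta_{j,v},Q_{j,A})=\tfrac14\one\{v\in A\}.
\end{equation}

\paragraph{Observations.}
Fix $\eta\in(0,1/2]$, and put $\omega=\sigma/20\le1/100$ and $p=\omega/8$. To draw a polyhedron, choose a class $j$ uniformly and then use one of the following exclusive options.
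\begin{enumerate}
\item[(a)] With probability $1/2$, present $Q_j$.
\item[(b)] With probability $1/10$, if $j$ is active, present $\{\xi_\iota=\sigma,\ u'=c_{\Gamma(j)}\}$, where $\iota$ is uniform among the $sg$ coordinates.
\item[(c)] With probability $p$, if $j$ is active, present $Q_{j,A}$. The set $A$ contains $\theta_j$ with probability $1/2-\eta$ and each other word with probability $1/2$, independently.
\end{enumerate}
In all remaining cases present the whole space. Let $x_\theta$ consist of the points $\zeta_{j,\theta_j}$ for active $j$ and the point of $Q_j$ for idle $j$. By \eqref{eq:latin} it has zero loss in (b), and it clearly has zero loss in (a). In (c) its expected loss is $\psi_*=(1/2-\eta)/4$. In particular $\calL(x_\theta)=0$ when $\eta=1/2$.

\begin{lemma}\label{lem:decode}
From the shifts and any $k$-tuple $x$ in the ball of radius $2$ one can define words $\hat\theta_j\in V$, without knowing $\theta$, such that
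\[
\calL(x)-\calL(x_\theta)\ge\frac{p\eta}{4k}\,\#\{\text{active }j:\hat\theta_j\ne\theta_j\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Write $x^{(i)}=(\xi^{(i)},u^{(i)},u'^{(i)})$. We first bound the loss in (b). For a group $\Gamma$ let $I_\Gamma=\{i:\|u'^{(i)}-c_\Gamma\|<1/2\}$. These sets are disjoint. Put $N_\Gamma=\sum_{i\in I_\Gamma}\|\xi^{(i)}\|^2$.

An iterate outside $I_\Gamma$ is at distance at least $1/2\ge\sigma$ from $\{\xi_\iota=\sigma,\ u'=c_\Gamma\}$. So the loss on this set is at least $\sigma-(\sum_{i\in I_\Gamma}|\xi^{(i)}_\iota|^2)^{1/2}$. By Jensen's inequality, its mean over $\iota$ is at least
\[
\sigma\big(1-\sqrt{N_\Gamma/g}\big)\ge\frac\sigma2\big(1-N_\Gamma/g\big).
\]
Each group is used in (b) with probability $g/(10k)$. Define
\[
\delta_j=\min_i\dist(x^{(i)},Q_j),\qquad\psi_j=\E_A\min_i\dist(x^{(i)},Q_{j,A}).
\]
Adding the three kinds of observation gives
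\begin{equation}\label{eq:concave}
k\big(\calL(x)-\calL(x_\theta)\big)\ge\sum_j\frac{\delta_j}2+\sum_{j\text{ active}}\big(p(\psi_j-\psi_*)+\omega\big)-\omega\sum_i\|\xi^{(i)}\|^2.
\end{equation}

Say that an iterate is \emph{near} class $j$ if its distance to $Q_j$ is less than $1/2$. No iterate is near two classes. Call a class \emph{matched} if exactly one iterate is near it. We collect the terms of \eqref{eq:concave} that belong to a matched class and its iterate.

Suppose $j$ is matched and active, and let $y=(\xi,u,u')$ be its iterate. The projection of $y$ onto $Q_j$ has first block $\bar\xi=\sum_v\lambda_v\varphi(v+h_j)$, with $\lambda_v\ge0$ and $\sum_v\lambda_v\le1$. Let $\hat\theta_j$ be a word with the largest coefficient, and call that coefficient $\lambda$. Distinct vertices have inner product at most $3/4$ in the first block, so
\[
\|\bar\xi\|^2\le\max_v\ip{\varphi(v+h_j)}{\bar\xi}\le\lambda+\tfrac34(1-\lambda).
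\]
It follows that
\[
1-\norm\xi^2\ge\tfrac14(1-\lambda)-3\delta_j,\qquad\|y-\zeta_{j,\hat\theta_j}\|\le\delta_j+2(1-\lambda).
\]
All other iterates are at distance at least $1/2$ from $Q_{j,A}$. Hence \eqref{eq:cut} gives
\[
\psi_j-\psi_*\ge\tfrac\eta4\one\{\hat\theta_j\ne\theta_j\}-\delta_j-2(1-\lambda).
\]
The class and its iterate therefore contribute at least
\[
\frac{p\eta}4\one\{\hat\theta_j\ne\theta_j\}+\delta_j\Big(\frac12-p-3\omega\Big)+(1-\lambda)\Big(\frac\omega4-2p\Big)\ge\frac{p\eta}4\one\{\hat\theta_j\ne\theta_j\}.
\]
A matched idle class and its iterate contribute at least $\delta_j/2-\omega\delta_j^2\ge0$.

Finally, suppose $n_0$ classes have no iterate near them. There are as many iterates as classes, so at most $n_0$ classes have two or more. Thus at most $2n_0$ classes, and at most $2n_0$ iterates, have not yet been counted. Together they contribute at least
\[
\frac{n_0}4-2n_0\Big(\frac p8+4\omega\Big)\ge2n_0\cdot\frac{p\eta}4.
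\]
So $\hat\theta_j$ may be chosen arbitrarily for the unmatched classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose $(\theta,h)$ at random and bound the average excess risk. This suffices, since some value of $(\theta,h)$ is at least as bad as the average. If $d$ exceeds $sg+2d'$, take products of the polyhedra with the remaining coordinates, which then do not affect any loss.

Let $\mathcal D$ consist of $h$ and the full description of each of the $T$ draws: the class, the option, and $\iota$ or $A$. The observations are functions of $\mathcal D$. Given $\theta$, these descriptions are independent of $h$.

For any fixed reference law, $I(\theta;\mathcal D)$ is at most the mean relative entropy of the law of $\mathcal D$ given $\theta$ with respect to that reference. Use the reference in which $h$ has its marginal law and the draws are made independently with $\eta=0$. The relative entropy of a Bernoulli$(1/2-\eta)$ variable with respect to a fair bit is at most $4\eta^2$, so
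\begin{equation}\label{eq:info}
I(\theta;\mathcal D)\le I(\theta;h)+4Tp\eta^2.
\end{equation}
Suppose $J$ is a set of classes whose planted words are independent and uniform on $V$. Then $\sum_{j\in J}I(\theta_j;\mathcal D)\le I(\theta;\mathcal D)$, and Fano's inequality gives
\begin{equation}\label{eq:fano}
\frac1{|J|}\sum_{j\in J}\Pr(\hat\theta_j=\theta_j)\le\frac{I(\theta;\mathcal D)/|J|+\log2}{\log|V|}.
\end{equation}

\emph{Part (i).} Take $g=2$, so that $G\ge k/3$. In each group let the two shifts be the all-zero and all-one words, and give both classes the same planted word. These words are uniform and independent across groups. Then \eqref{eq:latin} holds and $I(\theta;h)=0$. Set
\[
s=\max\Big\{32,\ \min\big\{\lfloor d/4\rfloor,\lceil(T/k)^{2/3}\rceil\big\}\Big\},\qquad\eta=\frac12\min\Big\{1,\sqrt{ks^{3/2}/T}\Big\}.
\]
The dimension $2s+2d'$ is at most $d$ when $d\ge C\log k$. Since $p=1/(160\sqrt s)$, \eqref{eq:info} gives $I(\theta;\mathcal D)\le ks/160\le Gs/32$.

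Apply \eqref{eq:fano} to the first members of the groups, and then to the second members. By \eqref{eq:code} and $\log2\le s/32$, its right side is at most $1/2$. So at least $k'/2\ge k/3$ words are wrong in expectation. By Lemma~\ref{lem:decode}, the expected excess risk is at least
\[
\frac{p\eta}{12}\ge c\min\big\{s^{-1/2},\ s^{1/4}\sqrt{k/T}\big\}.
\]
Part (i) follows because $c\min\{d,(T/k)^{2/3}\}\le s\le32\max\{1,(T/k)^{2/3}\}$.

\emph{Part (ii).} Under the stated condition on $d$, the previous construction has $s\ge(T/k)^{2/3}$ and $\eta=1/2$. It is then consistent and has expected risk at least $c\min\{1,(k/T)^{1/3}\}$. This proves (ii) when $\log k<16$.

For $\log k\ge16$ use a single group, with
\[
g=k,\qquad\eta=1/2,\qquad s=\max\big\{32,\ \lceil(T/(k\log k))^{2/3}\rceil\big\}.
\]
The dimension $sk+2d'$ is at most $C(k+k^{1/3}T^{2/3})$. Let $\theta_1,\dots,\theta_k$ be independent and uniform on $V$. Independently draw uniform bijections $\pi_1,\dots,\pi_s$ from the classes to $\Z_k$, and set $(h_j)_r=\pi_r(j)-(\theta_j)_r$. Then \eqref{eq:latin} holds.

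Given $\theta$, the array $h$ is uniform on $(k!)^s$ of the $k^{ks}$ possible arrays. Thus $I(\theta;h)\le s\log(k^k/k!)\le sk$. Also $4Tp\eta^2=Tp\le sk(\log k)/160$. By \eqref{eq:code}, the right side of \eqref{eq:fano}, with $J$ the set of all classes, is at most $4/\log k+1/80\le1/2$. Lemma~\ref{lem:decode} now gives expected risk at least $p/16\ge c\min\{1,(\kappa/T)^{1/3}\}$, while $\calL(x_\theta)=0$.
\end{proof}

\subsection{Single equations}

For one equation, a run can approximate the residual of $x_*$ from both sides. We exploit this using the minimax theorem and the information-theoretic analysis of posterior sampling \cite{RVR}, an approach used for linear losses in \cite{BRS}. We combine it with tangent samples and chaining as in \cite{RST}. Related fast rates for a single predictor appear in \cite{SST,DG}.

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Round the equations and the iterates to finite $1/T$-nets. Since $0\le\rho\le2$, this changes each sum in the theorem by $O(1)$. We obtain a finite zero-sum game. One player chooses a deterministic method, the other chooses $(x_*,z_1,\dots,z_T)$, and the payoff is
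\[
\sum_t\rho(x_t,z_t)^2-(1+\eps)\sum_t\rho(x_*,z_t)^2.
\]
By the minimax theorem, it suffices to bound the expected payoff when $(x_*,z_1,\dots,z_T)$ has an arbitrary known law. Draw $x_t$ from the conditional law of $x_*$ given $z_1,\dots,z_{t-1}$.

For the analysis, use fresh randomness to draw $z'_t$ from the conditional law of $z_t$ given $z_1,\dots,z_{t-1}$. Then $(x_t,z_t)$ and $(x_*,z'_t)$ have the same law. Put $\rho_t=\rho(x_*,z_t)$ and $\rho'_t=\rho(x_*,z'_t)$. For a random sequence $\chi$ write $\norm\chi_*=(\E\sum_t\chi_t^2)^{1/2}$. We will show
\begin{equation}\label{eq:goal}
\norm{\rho'}_*\le\norm\rho_*+C\sqrt{k\log^3(2kT)}.
\end{equation}
The theorem follows by squaring and using $(r+r')^2\le(1+\eps)r^2+(1+1/\eps)r'^2$.

\emph{Runs.} Let $m=\lceil\log_2(2T)\rceil$ and $\gamma_\ell=2^{-\ell}$. For $1\le\ell\le m$ define a tuple $y_\ell(t)\in(\R^d)^k$, starting at the origin. In round $t$, check whether
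\[
\big|\ip a{y_\ell(t)^{(j)}-x_*^{(j)}}\big|>\gamma_\ell
\]
for some $j$ and for the row $a$ of $z_t$ or of $z'_t$. If so, pick one such pair by a fixed rule, and add $\pm\gamma_\ell a$ to the $j$-th iterate, with sign opposite to that of the inner product. We say that level $\ell$ \emph{updates} in this round.

An update decreases the squared distance to $x_*$ by at least $\gamma_\ell^2$, so level $\ell$ updates at most $k4^\ell$ times. Each update is specified by a time, one of two rows, an index and a sign. The record $\Omega_\ell$ of all updates of levels $1,\dots,\ell$ therefore has entropy
\begin{equation}\label{eq:entropy}
H(\Omega_\ell)\le2k4^\ell\log(4kT+1).
\end{equation}

\emph{Approximate residuals.} For an equation $z$ put $u_{0,t}(z)=0$. Let $u_{\ell,t}(z)$ be the point of the interval $[u_{\ell-1,t}(z),\,u_{\ell-1,t}(z)+4\gamma_\ell]$ nearest to $\rho(y_\ell(t),z)-\gamma_\ell$.

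Let $z\in\{z_t,z'_t\}$. If level $\ell$ does not update in round $t$, then $|\rho(y_\ell(t),z)-\rho(x_*,z)|\le\gamma_\ell$. By induction, if none of the levels $1,\dots,\ell$ updates, then
\[
u_{\ell,t}(z)\le\rho(x_*,z)\le u_{\ell,t}(z)+2\gamma_\ell.
\]
If $\ell$ is the first level that updates, then $u_{m,t}(z)$ and $\rho(x_*,z)$ both lie in $[u_{\ell-1,t}(z),\,u_{\ell-1,t}(z)+8\gamma_\ell]$. Writing $u_t=u_{m,t}(z_t)$ and $u'_t=u_{m,t}(z'_t)$, we conclude that
\begin{equation}\label{eq:approx}
\max\big\{\norm{u-\rho}_*^2,\ \norm{u'-\rho'}_*^2\big\}\le4\gamma_m^2T+\sum_{\ell=1}^m64\gamma_\ell^2\,k4^\ell\le1+64km.
\end{equation}

\emph{Comparing the two samples.} Let $\Delta_{\ell,t}=u_{\ell,t}^2-u_{\ell-1,t}^2$. The functions $u_{\ell,t}$ are nonnegative and increase with $\ell$, so
\begin{equation}\label{eq:increment}
0\le\Delta_{\ell,t}\le8\gamma_\ell\,u_{m,t}.
\end{equation}
For laws $\nu,\nu'$ on a finite set, Cauchy--Schwarz and the inequality $\sum(\sqrt\nu-\sqrt{\nu'})^2\le\KL(\nu\|\nu')$ give
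\begin{equation}\label{eq:hellinger}
|\E_\nu\Delta-\E_{\nu'}\Delta|\le\sqrt{2\big(\E_\nu\Delta^2+\E_{\nu'}\Delta^2\big)\KL(\nu\|\nu')}
\end{equation}
for every function $\Delta$.

Let $Z_t=(z_1,z'_1,\dots,z_{t-1},z'_{t-1})$ and $Y=(y_1(t),\dots,y_\ell(t))$. The function $\Delta_{\ell,t}$ is determined by $Y$. Given $Z_t$, the equations $z_t$ and $z'_t$ have the same law. Moreover $z'_t$ is conditionally independent of $Y$, because $Y$ is a function of $(x_*,Z_t)$. Hence the relative entropy of the law of $(Z_t,Y,z_t)$ with respect to that of $(Z_t,Y,z'_t)$ equals $I(Y;z_t\mid Z_t)$.

Since $Y$ is also a function of $(\Omega_\ell,Z_t)$, this is at most $I(\Omega_\ell;z_t,z'_t\mid Z_t)$. By the chain rule, these quantities sum over $t$ to at most $H(\Omega_\ell)$. Now sum \eqref{eq:hellinger} over $t$, and use Cauchy--Schwarz, \eqref{eq:entropy} and \eqref{eq:increment}:
\[
\E\sum_t\big(\Delta_{\ell,t}(z'_t)-\Delta_{\ell,t}(z_t)\big)\le16\sqrt{k\log(4kT+1)}\,\big(\norm u_*+\norm{u'}_*\big).
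\]
The sum of the left side over $\ell$ is $\norm{u'}_*^2-\norm u_*^2$. Thus
\[
\norm{u'}_*\le\norm u_*+16m\sqrt{k\log(4kT+1)}.
\]
Together with \eqref{eq:approx} and the triangle inequality, this proves \eqref{eq:goal}.
\end{proof}

\section{Conclusion and Future Work}

We have determined, up to a universal constant, the dimension-free cost of latent classes for convex losses. Algorithm~\ref{alg:bmrk} has regret $O((k\log k)^{1/3}T^{2/3})$ for $k\ge2$, and no method does better, even on independent samples from a consistent system. For single equations, Theorem~\ref{thm:rows} shows that the basic Kaczmarz inequality survives up to logarithms and is stable under noise.

Several questions remain. The bounds in fixed dimension differ by logarithmic factors, and our lower bound does not cover dimensions below $C\log k$. We do not know whether any logarithm in Theorem~\ref{thm:rows} is necessary, and an explicit method attaining that bound would be of interest. Finally, the polyhedra in Theorem~\ref{thm:lower} are defined by exponentially many inequalities. It would be useful to know how the optimal regret moves from $\sqrt T$ to $T^{2/3}$ as the number of inequalities per observation grows.

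\end{document}
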